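\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\tms}{\mathsf{tms}}
\newcommand{\ms}[1]{\operatorname{max-\mathit{#1}-sum}}
\newcommand{\agg}[1]{\langle #1\rangle}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\md}{\mathsf{mid}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\ngt}{\mathsf{neg}}
\newcommand{\exc}{\mathsf{exc}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Fit}{\textnormal{\textsc{Fit}}}

\title{On the Undecidability of Fitting Examples\\ with Monotonic Max-Sum GNNs}
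\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonic max-sum graph neural networks (GNNs) give up negative weights, and in
return each of them is equivalent to a Datalog program. We ask which training
sets survive this restriction: given a finite dataset with positive and negative
examples, does some such GNN, of any size, classify all examples correctly? For
GNNs with arbitrary weights, colour refinement answers this question in
polynomial time. First, we prove that the question is \emph{undecidable} for
monotonic max-sum GNNs with ReLU or any other admissible convex activation
function, already for one positive and one negative vertex of an undirected
vertex-labelled graph. Hence, no computable function bounds the number of layers
needed to separate two vertices, and no fragment of graded modal logic generated
by a finite grammar has the expressive power of these GNNs. Second, we show that
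convexity is the exact boundary: for all other admissible activation functions,
polynomial time suffices. Third, we show that the problem for ReLU is decidable
on acyclic datasets, and we use this to decide whether a given tree-like Datalog
program is equivalent to a monotonic max-sum GNN with ReLU.
\end{abstract}

\section{Introduction}

Transformations of structured data are increasingly learned from examples. Before
choosing a family of models for this purpose, one would like to know whether any
member of the family agrees with the examples at hand. This is known as the
\emph{fitting problem}, and it has been studied in depth for description logic
concepts \citep{funk} and conjunctive queries \citep{tencate}. For \emph{graph
neural networks} (GNNs) with arbitrary weights, it has a well-known answer: the
positive vertices can be separated from the negative ones exactly when colour
refinement, the one-dimensional Weisfeiler--Leman test, separates them
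\citep{morris,xu}. This can be checked in polynomial time, and linearly many
layers always suffice.

When predictions must be explained, it pays to restrict the weights.
\citet{source} introduced \emph{monotonic max-sum} GNNs, whose weights are
nonnegative and whose layers aggregate by adding up the $k$ largest values among
the neighbours; max and sum are the cases $k=1$ and $k=\infty$, and the main
example of an activation function is ReLU. They proved that each such GNN is
equivalent to a tree-like Datalog program. They also proved a converse for max
aggregation, and left an exact characterisation of the full class to future work.
\citet{wcg1,wcg2} subsequently showed that monotonic GNNs capture exactly
existential-positive graded modal logic. Their construction with nonnegative
weights uses truncated ReLU, so it does not settle the case of ReLU.

In this paper, we study the fitting problem for monotonic max-sum GNNs, which to
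the best of our knowledge has not been considered before. The above results
suggest an easy answer. Tree-like programs separate two vertices exactly when one
does not simulate the other, and simulations can be computed by a refinement
procedure. One might therefore expect an ordered variant of colour refinement for
each activation function. We show that, for ReLU, no algorithm exists at all.

In Section~\ref{sec:convex} we prove our main result: fitting is undecidable
whenever the activation function is convex. This holds for two examples in an
undirected graph with one edge relation and twelve vertex labels. It is
well known that nonnegative weights and convex activations force a network to be
convex and supermodular in its inputs, and that this limits expressivity
\citep{amos,bilmes,bakaev}. We use these limitations to build graphs on which a
GNN can do no better than to run a probabilistic automaton on a word. Earlier
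undecidability results for GNNs concern verification, where the network is given
and the graph is unknown \citep{salzer,benedikt}; in our problem the graph is
given, and each candidate network is equivalent to a finite set of rules applied
once. As a consequence, the characterisations by \citet{source} and
\citet{wcg1,wcg2}, which are given by finite grammars, have no analogue for
max-sum aggregation with ReLU.

In Section~\ref{sec:nonconvex} we turn this into a dichotomy by showing that the
expected simulation test is correct for each admissible activation function that
is not convex.

Finally, in Section~\ref{sec:relu} we identify what remains decidable for ReLU.
Fitting is decidable on acyclic datasets, and so is the question whether a
tree-like program has an equivalent GNN. Thus, one can decide whether some GNN
agrees with a given program on all datasets, but not whether some GNN agrees with
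two given examples.

Appendices~\ref{app:convex}--\ref{app:relu} contain complete proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Datasets and Datalog.}
A signature has unary predicates $U_1,\dots,U_\delta$ and a binary predicate
$E^c$ for each $c$ in a finite nonempty set of \emph{colours}. A \emph{dataset}
$D$ is a finite set of facts, and $\tms(D)$ is the set of its terms. If
$E^c(u,v)\in D$, then $v$ is a \emph{$c$-successor} of $u$; if $U_i(u)\in D$, then
$U_i$ is a \emph{label} of $u$. A dataset is \emph{undirected} if it uses one
colour whose relation is symmetric and irreflexive, and it is \emph{acyclic} if
its binary facts form no directed cycle.

The \emph{tree-like formulas} for a variable $x$ are $\top$, the atoms $U_i(x)$,
conjunctions of tree-like formulas for $x$ that share only $x$, and formulas
\[
  \bigwedge_{i=1}^n \big(E^c(x,y_i)\wedge\varphi_i\big)\wedge
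  \bigwedge_{1\le i<j\le n} y_i\not\approx y_j ,
\]
where the $\varphi_i$ are tree-like for distinct variables $y_i\neq x$, do not
contain $x$, and share no variables. A \emph{tree-like program} is a finite set of
rules $\varphi\to U_i(x)$ with $\varphi$ tree-like for $x$. It \emph{derives}
$U_i(u)$ on $D$ if the body of such a rule has a match in $D$ that sends $x$ to
$u$.

\paragraph{Graph Neural Networks.}
We write $r_+=\max(r,0)$ for ReLU, and $\mathbf 1_X$ for the indicator function of
a set $X$. For $k\in\{0,1,\dots,\infty\}$ and a finite multiset $Z$ of reals,
$\ms{k}(Z)$ is the sum of the $\min(k,|Z|)$ largest elements of $Z$. For
$f:\tms(D)\to\R$, let
\[
  (\agg{c,k}f)(u)=\ms{k}\,\mset{f(v)\mid E^c(u,v)\in D},
\]
where we omit $c$ if there is one colour.

A function $\sigma:\R\to\R$ is \emph{admissible} if it is continuous,
monotonically increasing (not necessarily strictly), not constant, and has infimum
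$0$. This includes each monotonically increasing function with range
$[0,\infty)$, as required by \citet{source}, and also softplus, the sigmoid, and
truncated ReLU.

We describe a monotonic max-sum GNN with activation $\sigma$, or
\emph{$\sigma$-GNN}, directly by its action on a dataset $D$; this absorbs the
canonical encoding of \citet{source}. Each layer has finitely many
\emph{features}, which are functions $\tms(D)\to\R$. The features of layer $0$ are
the indicators of the $\delta$ labels. Each layer $1\le\ell\le L$ has a number
$k_\ell\in\{0,1,\dots,\infty\}$, and each of its features is $\sigma\circ g$ for a
\emph{pre-activation}
\begin{equation}\label{eq:pre}
  g=b+\sum_j a_j f_j+\sum_{c,j} a_{c,j}\,\agg{c,k_\ell}f_j ,
\end{equation}
where the $f_j$ are the features of layer $\ell-1$, the weights $a_j$ and
$a_{c,j}$ are nonnegative reals, and $b\in\R$. Layer $L$ has $\delta$ features,
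and the GNN \emph{derives} $U_i(u)$ if the $i$-th of them is at least a fixed
threshold at $u$. A GNN and a program are \emph{equivalent} if they derive the
same unary facts on each dataset.

\paragraph{Fitting.}
A \emph{sample} is a triple $(D,P,N)$ where $P$ and $N$ are nonempty subsets of
$\tms(D)$. A GNN \emph{fits} the sample if, on $D$, it derives $U_1(u)$ for each
$u\in P$ and for no $u\in N$. Problem $\Fit(\sigma)$ asks whether some
$\sigma$-GNN fits a given sample. Since $\sigma$ is increasing and not constant,
a pre-activation $g$ of layer $\ell$ with $\min_P g>\max_N g$ yields a fitting GNN
with $\ell$ layers: it suffices to rescale and shift $g$ and to choose the
threshold.

\paragraph{Simulations.}
A \emph{graded simulation} from $D$ to $D'$ is a relation $\preceq$ between their
terms such that, if $u\preceq u'$, then each label of $u$ is a label of $u'$ and,
for each colour $c$, some injection $\iota$ from the $c$-successors of $u$ to
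those of $u'$ satisfies $v\preceq\iota(v)$ for all $v$. The following is a form of
the known preservation property of monotonic GNNs \citep{source,wcg1}. It holds by
induction on layers: features are nonnegative, and $\ms{k}$ does not decrease when
elements are increased or nonnegative elements are added.

\begin{lemma}\label{lem:sim}
If $\sigma$ is admissible and $u\preceq u'$ for a graded simulation from $D$ to
$D'$, then each feature of each $\sigma$-GNN is at most as large at $u$ in $D$ as
at $u'$ in $D'$.
\end{lemma}

\section{GNNs with Convex Activation Functions}\label{sec:convex}

We reduce from the emptiness problem for probabilistic automata. An
\emph{automaton} $\Aut$ has a finite set of states $Q$, an initial state $q_0$, a
final state $q_f$, and, for each $q\in Q$ and letter $\alpha\in\{0,1\}$, two
possibly equal next states $q^{\alpha,1}$ and $q^{\alpha,2}$. The probability
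$p_w(q)$ of ending in $q_f$ when reading a word $w$ from $q$ is given by
\begin{equation}\label{eq:prob}
  p_\varepsilon=\mathbf 1_{\{q_f\}},\qquad
  p_{\alpha w}(q)=\tfrac12\big(p_w(q^{\alpha,1})+p_w(q^{\alpha,2})\big).
\end{equation}
Automaton $\Aut$ \emph{accepts} $w$ if $p_w(q_0)>\frac12$. It is undecidable
whether a given automaton accepts some word. This is essentially due to
\citet{condon}; the form we use (two letters, probabilities in
$\{0,\frac12,1\}$, one initial and one final state) is Theorem~1 of \citet{rote}.

\begin{theorem}\label{thm:main}
From an automaton $\Aut$, one can compute a sample
$(D_\Aut,\{\pos\},\{\ngt\})$, where $D_\Aut$ is undirected and uses twelve unary
predicates, such that the following holds for each convex admissible $\sigma$.
\begin{enumerate}
\item If $\Aut$ accepts a word of length $n$, then the sample is fitted by a
$\sigma$-GNN that has $n+4$ layers with at most $13$ features each and uses only
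max and sum. For ReLU, sum alone suffices.
\item If a $\sigma$-GNN with $L$ layers fits the sample, then $\Aut$ accepts a
word of length at most $L$.
\end{enumerate}
In particular, $\Fit(\sigma)$ is undecidable.
\end{theorem}

The first item uses very few networks, whereas the second covers all of them.
Hence, the problem remains undecidable if one bounds the width by $13$, or permits
only max and sum.

\subsection{Encoding an Automaton}\label{sec:encoding}

Summation can evaluate recurrence \eqref{eq:prob} at one letter per layer. The
difficulty is to ensure that a GNN can do nothing better. Towards this goal, we
extend $Q$ to a set $Q^*$ by three states $\lo$, $\md$, and $\hi$, each of which
is its own next state for both letters. We let $p_\varepsilon$ take the values
$0$, $\frac12$, and $1$ on them, respectively, so each $p_w$ does too.

We first define a directed multigraph. Its vertices are divided into nine
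\emph{classes}: $\mathsf X$, $\mathsf Y$, $\mathsf O$, and six \emph{state
classes} $(\alpha,i)$ with $\alpha\in\{0,1\}$ and $i\in\mathbb Z/3\mathbb Z$. We
write subsets of $\{1,2,3\}$ as strings, and $m\cdot v$ for $m$ occurrences of
$v$.
\begin{itemize}
\item Class $\mathsf X$ has a vertex $x_S$ without successors for each
$S\subseteq\{1,2,3\}$.
\item Class $\mathsf Y$ has a vertex $y_S$ with successors $\mset{x_S,x_1}$ for
each $S\subseteq\{1,2,3\}$.
\item A state class $K=(\alpha,i)$ has a vertex $q_K$ for each $q\in Q^*$. Let
$K_0=(0,i+1)$ and $K_1=(1,i+1)$. The successors of $q_K$ are the six
\emph{signal} vertices
\[
  \mset{q^{0,1}_{K_0},\ q^{0,2}_{K_0},\ q^{1,1}_{K_1},\ q^{1,2}_{K_1},\
  2p_\varepsilon(q)\cdot y_{123},\ (2-2p_\varepsilon(q))\cdot y_1}
\]
and $36$ copies of a \emph{padding}. States $\lo$ and $\hi$ use the \emph{wide}
padding \eqref{eq:wide}, and all other states use the \emph{narrow} padding
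\eqref{eq:narrow}.
\begin{gather}
  \mset{\lo_{K_0},\ \hi_{K_0},\ \lo_{K_1},\ \hi_{K_1},\
    2\cdot y_1,\ 2\cdot y_2,\ 2\cdot y_3,\ 3\cdot y_{123}} \label{eq:wide}\\
  \mset{2\cdot\md_{K_0},\ 2\cdot\md_{K_1},\
    2\cdot y_{12},\ 2\cdot y_{13},\ 2\cdot y_{23},\ 3\cdot y_\emptyset}
    \label{eq:narrow}
\end{gather}
\item Class $\mathsf O$ has a vertex $\pos$ with successors
$\mset{2\cdot(q_0)_K}$ and a vertex $\ngt$ with successors $\mset{\lo_K,\hi_K}$,
where $K=(0,0)$.
\end{itemize}
Each class has its own unary predicate, which labels its vertices. Three further
predicates $B_1,B_2,B_3$ are used so that $B_j$ labels $x_S$ for $j\in S$. We write
$K\to K'$ if the vertices of class $K$ have successors in class $K'$. Note that
$K\to K'$ and $K'\to K$ never hold together.

Dataset $H$ is obtained by taking $110$ copies of each vertex, which is the
largest multiplicity above. If $v$ occurs $m$ times among the successors of $u$,
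then each copy of $u$ has an edge to each of the first $m$ copies of $v$. Copies
of a vertex have the same labels and successors, and thus the same features, so we
use the name of a vertex for any of its copies.

Making $H$ undirected adds unwanted neighbours, and we neutralise these as
follows. Dataset $H^+$ extends $H$, for each class $K$, by $|\tms(H)|$ fresh
\emph{$K$-fillers}, which are labelled by the predicate of $K$ and by
$B_1,B_2,B_3$. Each filler has an edge to each other filler. Moreover, whenever
$K'\to K$, each term of $H$ in class $K$ has an edge to each $K'$-filler. Finally,
$D_\Aut$ is the disjoint union of the symmetric closures of $H$ and of $H^+$. The
positive example is a copy of $\pos$ in the first part, and the negative example
is a copy of $\ngt$ in the second.

\subsection{Limiting What a GNN Can Compute}

A function $h$ on the subsets of $\{1,2,3\}$ is \emph{increasing supermodular} if
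$S\subseteq T$ implies $h(S)\le h(T)$, and $h(S)+h(T)\le h(S\cup T)+h(S\cap T)$
for all $S$ and $T$. Let $C_\ell$ be the convex hull of the functions
$p_w:Q^*\to[0,1]$ with $|w|\le\ell$.

\begin{definition}\label{def:tame}
A function $f:\tms(H^+)\to\R$ that agrees on the copies of each vertex is
\emph{$\ell$-tame} if
\begin{itemize}
\item[(T1)] $S\mapsto f(x_S)$ and $S\mapsto f(y_S)$ are increasing supermodular;
\item[(T2)] for each state class $K$, we have $f(\lo_K)\le f(\hi_K)$, and some
$p\in C_\ell$ satisfies
\[
  f(q_K)\le(1-p(q))\,f(\lo_K)+p(q)\,f(\hi_K)\quad\text{for all }q\in Q^*;
\]
\item[(T3)] $f(\pos)\le f(\ngt)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:tame}
Let $\sigma$ be convex and admissible, and assume that $\Aut$ accepts no word of
length at most $L$. Then, for $\ell\le L$, each feature of layer $\ell$ of each
$\sigma$-GNN is $\ell$-tame on $H^+$.
\end{lemma}

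Intuitively, (T2) says that, on the scale from $\lo$ to $\hi$, a feature is no
better than a random choice of a word. The activation function preserves this
because a convex function lies below its chords. Aggregation is more dangerous.
Without padding, max would give the same value on $\mset{\lo,\hi}$ as on
$\mset{\hi,\hi}$ and so round probabilities up; it could also choose a different
letter in each state. The two paddings prevent this. They have the same sum on the
features that evaluate \eqref{eq:prob}, but the wide one is more spread out, so it
suffers less when the smallest summands are discarded. We show that this
advantage cancels every gain that $\ms{k}$ can bring, for all $k$ at once.

The argument needs a vertex $\md$ that no feature lifts above the midpoint of
$\lo$ and $\hi$, although some feature places it exactly there. Boolean labels do
not provide such a vertex, and the purpose of the vertices $y_S$ is to create one.
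The required feature is obtained by summing $\max(|S|,1)$ over them.

The second item of Theorem~\ref{thm:main} now follows from two simulations. The
fillers of $H^+$ dominate the unwanted neighbours in the first part of $D_\Aut$,
and the unwanted neighbours in the second part can only help the negative example.

\subsection{Consequences for Depth and Expressivity}

If the number of layers needed to fit a sample were computably bounded, then
Theorem~\ref{thm:main} would bound the length of a shortest accepted word, which
is impossible.

\begin{corollary}
For $\sigma$ convex and admissible, there is no computable function $F$ such that
each sample with $n$ terms that is fitted by a $\sigma$-GNN is fitted by one with
at most $F(n)$ layers.
\end{corollary}

We next consider logical characterisations. A \emph{concept grammar} has finitely
many nonterminals, one of them initial, and finitely many productions $A\to C$.
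Here, $C$ is built from $\top$, unary predicates, and nonterminals using $\neg$,
$\sqcap$, $\sqcup$, and ${\ge}n\,E^c$, where $n$ is a number or a wildcard that can
be replaced by any number. Such a grammar generates a fragment of the description
logic $\mathcal{ALCQ}$, or equivalently of graded modal logic. Tree-like programs
without inequalities, which characterise monotonic max GNNs, correspond to such a
fragment, and so does existential-positive graded modal logic.

\begin{corollary}\label{cor:grammar}
Let $\sigma$ be convex and admissible. Over one colour and twelve unary
predicates, no concept grammar defines the same unary queries as $\sigma$-GNNs,
even on undirected datasets.
\end{corollary}

\section{GNNs with Nonconvex Activation Functions}\label{sec:nonconvex}

Graded simulations are closed under union, so there is a largest one from $D$ to
$D$, which we denote by $\preceq_D$. By Lemma~\ref{lem:sim}, no GNN fits a sample
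in which a negative example simulates a positive one. Without convexity, this is
the only obstacle.

\begin{theorem}\label{thm:nonconvex}
Let $\sigma$ be admissible and not convex. Some $\sigma$-GNN fits $(D,P,N)$ if and
only if there are no $u\in P$ and $v\in N$ with $u\preceq_D v$. This condition can
be checked in polynomial time.
\end{theorem}

For truncated ReLU, the required networks are those of \citet{wcg2}. In general,
$\sigma$ lies above one of its chords and below another, and iterating it on these
two intervals approximates disjunction and conjunction, respectively. Iterated
activations were used for a similar purpose, with unrestricted weights, by
\citet{khalife}. Together, Theorems~\ref{thm:main} and~\ref{thm:nonconvex} give a
dichotomy.

\begin{corollary}
For admissible $\sigma$, problem $\Fit(\sigma)$ is undecidable if $\sigma$ is
convex, and it is solvable in polynomial time otherwise.
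\end{corollary}

\section{Limiting Activation to ReLU}\label{sec:relu}

We finally show that, for ReLU, the undecidability comes from unbounded nesting of
aggregation, and not from unbounded width or nesting of activations.
\emph{Expressions} are given by
\[
  e::=b\mid U_i\mid a\cdot e\mid e+e\mid e_+\mid\agg{c,k}(e_+)
  \qquad(b\in\R,\ a\ge0).
\]
On a dataset $D$, each expression denotes a function $\tms(D)\to\R$, where $U_i$
denotes the indicator of the label. The \emph{rank} of an expression is the
nesting depth of the operators $\agg{c,k}$. Let $\mathcal K_{d,n}(D)$ be the set of
functions denoted on $D$ by the expressions of rank at most $d$ in which each $k$
is at most $n$.

\begin{lemma}\label{lem:cone}
Set $\mathcal K_{d,n}(D)$ is a convex cone generated by finitely many rational
vectors, and these can be computed from $D$ and the natural numbers $d$ and $n$.
\end{lemma}

The reason is that a ReLU nested inside other ReLUs is useful only if it switches
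off a term that the enclosing ones leave active, and this can happen fewer than
$|\tms(D)|$ times in a row.

\begin{theorem}\label{thm:relu}
The following problems are decidable:
\begin{enumerate}
\item whether some ReLU-GNN fits a given sample with an acyclic dataset; and
\item whether some ReLU-GNN is equivalent to a given tree-like program.
\end{enumerate}
\end{theorem}

Each ReLU-GNN is equivalent to a tree-like program \citep{source}. Hence, the
second item provides a decidable class of programs with exactly the expressive
power of ReLU-GNNs, while Corollary~\ref{cor:grammar} shows that no concept
grammar describes this class.

\section{Conclusion}

We have determined when one can decide whether a set of examples is consistent
with a monotonic max-sum GNN. The problem is undecidable for each convex
admissible activation function, and it is tractable for all other admissible
ones. For ReLU, it becomes decidable on acyclic datasets, which also allows one to
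recognise the tree-like programs that these GNNs express. Several questions
remain. First, we do not know whether undecidability persists on graphs without
labels. Second, our decision procedures rely on ReLU being piecewise linear, so
they do not cover softplus. Third, our reduction is a worst-case construction, and
it would be useful to know how often convexity prevents fitting in practice.

\appendix
\numberwithin{theorem}{section}

\section{Proofs for Section~\ref{sec:convex}}\label{app:convex}

For a finite multiset $Z$ of reals and for $l\le r$, let
\[
  \exc_Z(t)=\sum_{z\in Z}(z-t)_+
  \qquad\text{and}\qquad
  \gap_{l,r}(t)=\big(\min(t-l,\;r-t)\big)_+ .
\]
For $1\le k\le|Z|$ and each $t\in\R$, we have
\begin{equation}\label{eq:topk}
  \ms{k}(Z)\le kt+\exc_Z(t),
\end{equation}
with equality if $t$ is the $k$-th largest element of $Z$. This standard fact
\citep[see, e.g.,][]{ogryczak} follows by writing each of the $k$ largest elements
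as $t+(z-t)$. Moreover, by distinguishing the positions of $t$, we obtain
\begin{equation}\label{eq:mid}
  (l-t)_+ +(r-t)_+ -2\Big(\frac{l+r}{2}-t\Big)_+=\gap_{l,r}(t).
\end{equation}
The first lemma is also standard.

\begin{lemma}\label{lem:super}
If $h$ is increasing supermodular and $\phi:\R\to\R$ is convex and increasing,
then $\phi\circ h$ is increasing supermodular.
\end{lemma}

\begin{proof}
Clearly, $\phi\circ h$ is increasing. Let $m=h(S\cap T)$, $r=h(S)$, and $s=h(T)$.
Then, $r,s\ge m$ and $h(S\cup T)\ge r+s-m$. By convexity,
$\phi(r+s-m)-\phi(s)\ge\phi(r)-\phi(m)$, which gives the claim.
\end{proof}

The next lemma compares the parts of the two paddings in class $\mathsf Y$.

\begin{lemma}\label{lem:cube}
Let $S\mapsto f_S$ be increasing supermodular, let $t\in\R$, and let
$h_S=(f_S-t)_+$. Then,
\[
  3h_{123}+2(h_1+h_2+h_3)-2(h_{12}+h_{13}+h_{23})-3h_\emptyset
  \ \ge\ \gap_{f_1,f_{123}}(t).
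\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the left-hand side. For $\{i,j,k\}=\{1,2,3\}$, let
$e_i=h_{123}+h_i-h_{ij}-h_{ik}$. By Lemma~\ref{lem:super}, we have $e_i\ge0$ and
$h_i\ge h_\emptyset$. Hence,
\[
  \Gamma=\sum_{i=1}^3 e_i+\sum_{i=1}^3(h_i-h_\emptyset)\ \ge\ e_1\ \ge\ 0 .
\]
It remains to consider $f_1<t<f_{123}$, in which case $h_\emptyset=h_1=0$. If both
$h_{12}$ and $h_{13}$ are positive, then
$\Gamma\ge e_1=f_{123}-f_{12}-f_{13}+t\ge t-f_1$ by supermodularity. If
$h_{13}=0$, then $h_3=0$ as well, so $\Gamma=h_{123}+2e_2\ge f_{123}-t$. The case
$h_{12}=0$ is symmetric.
\end{proof}

The following lemma shows that padding neutralises $\ms{k}$. It is essential that
the coefficients $\lambda_i$ do not depend on $Z$.

\begin{lemma}\label{lem:pad}
Let $l_i\le r_i$ for $i\in\{0,1,2\}$, and let $W$ and $W'$ be multisets of equal
cardinality such that
\begin{equation}\label{eq:slack}
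  \exc_{W}(t)+36\sum_{i=0}^2\gap_{l_i,r_i}(t)\le\exc_{W'}(t)
  \quad\text{for all }t\in\R .
\end{equation}
Let $Z_0$ extend $W'$ by two occurrences of each $l_i$, and let $Z_1$ extend $W'$
by two occurrences of each $r_i$. Then, for each $k$, there exist
$\lambda_0,\lambda_1,\lambda_2\ge0$ with sum $1$ and the following property. If $Z$
extends $W$ by six numbers $z_{i,j}\le l_i+\theta_{i,j}(r_i-l_i)$, where
$i\in\{0,1,2\}$, $j\in\{1,2\}$, and $\theta_{i,j}\in[0,1]$, then
\[
  \ms{k}(Z)\le(1-\theta)\ms{k}(Z_0)+\theta\ms{k}(Z_1)
  \quad\text{for}\quad
  \theta=\sum_{i=0}^2\lambda_i\,\frac{\theta_{i,1}+\theta_{i,2}}{2}.
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Since $Z$, $Z_0$, and $Z_1$ have the same cardinality,
we can assume $1\le k\le|Z_0|$. For $j\in\{0,1\}$, let $t_j$ be the $k$-th largest
element of $Z_j$, and let $G_j(s)=ks+\exc_{Z_j}(s)$. Then,
$G_j(t_j)=\ms{k}(Z_j)$, and $\Delta=t_1-t_0$ is nonnegative.

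We first choose $t\in[t_0,t_1]$ such that
\begin{equation}\label{eq:choice}
  G_j(t)\le\ms{k}(Z_j)+6\Delta\ \text{ for }j\in\{0,1\},
  \qquad
  36\sum_i\gap_{l_i,r_i}(t)\ge6\Delta .
\end{equation}
If $\Delta=0$, we take $t=t_0$. Otherwise, let $n_j(s)$ be the number of elements
of $Z_j$ larger than $s$. For $t_0<s<t_1$, we have $n_0(s)<k\le n_1(s)$, and
\[
  n_1(s)-n_0(s)=2\,|\{i\mid l_i\le s<r_i\}|\le 6 .
\]
The slope of the piecewise linear function $G_j$ is $k-n_j(s)$, so its absolute
value is at most $6$ between $t_0$ and $t_1$. Thus, the first part of
\eqref{eq:choice} holds for each $t\in[t_0,t_1]$. Since $n_1(s)>n_0(s)$, the three
intervals $[l_i,r_i]$ cover $(t_0,t_1)$, so one of them meets $[t_0,t_1]$ in an
interval of length at least $\Delta/3$. Let $t$ be the midpoint of this
intersection. Then, $\gap_{l_i,r_i}(t)\ge\Delta/6$, which gives the second part.

Now let $d_i=(r_i-t)_+-(l_i-t)_+\ge0$ and $d=d_0+d_1+d_2$, so
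$G_1(t)-G_0(t)=2d$. Let $\lambda_i=d_i/d$ if $d>0$, and $\lambda_i=\frac13$
otherwise. For $Z$ as in the statement, monotonicity and convexity of ReLU give
$(z_{i,j}-t)_+\le(l_i-t)_+ +\theta_{i,j}d_i$. By \eqref{eq:topk},
\eqref{eq:slack}, and \eqref{eq:choice},
\begin{align*}
  \ms{k}(Z)&\le kt+\exc_Z(t)\le G_0(t)-6\Delta+2\theta d\\
  &=(1-\theta)G_0(t)+\theta G_1(t)-6\Delta\\
  &\le(1-\theta)\ms{k}(Z_0)+\theta\ms{k}(Z_1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
Constant functions and the indicators of all labels are $0$-tame, and each
$\ell$-tame function is $(\ell+1)$-tame. By \eqref{eq:pre}, it thus suffices to
prove three closure properties.

\emph{Nonnegative combinations.} Multiplying by a nonnegative number preserves
$\ell$-tameness, and addition preserves (T1) and (T3). Assume that $f$ and $f'$
satisfy (T2) for $K$ with $p$ and $p'$, and let $d=f(\hi_K)-f(\lo_K)$ and
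$d'=f'(\hi_K)-f'(\lo_K)$. Then, $f+f'$ satisfies (T2) with
$(dp+d'p')/(d+d')\in C_\ell$, or with $p$ if $d+d'=0$.

\emph{Activation.} If $f$ is $\ell$-tame, then so is $\sigma\circ f$. Indeed, (T1)
follows from Lemma~\ref{lem:super}, (T2) holds with the same $p$ because $\sigma$
is increasing and convex, and (T3) holds because $\sigma$ is increasing.

\emph{Aggregation.} Let $f$ be $\ell$-tame with $\ell<L$, and let $g=\agg{k}f$. We
show that $g$ is $(\ell+1)$-tame. Note that all terms of $H$ in one class have the
same fillers as successors in $H^+$.

For (T1), the value $g(x_S)$ does not depend on $S$. Moreover,
$g(y_S)=\phi(f(x_S))$, where $\phi(s)$ is $\ms{k}$ of the multiset that consists
of $s$, $f(x_1)$, and the values of $f$ on the filler successors. Function $\phi$
is a maximum of increasing affine functions, so Lemma~\ref{lem:super} applies.

For (T2), consider a state class $K$, let $K_0$ and $K_1$ be as in
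Section~\ref{sec:encoding}, and let $p^0,p^1\in C_\ell$ witness (T2) for $f$ on
$K_0$ and $K_1$. Let
\[
  (l_\alpha,r_\alpha)=\big(f(\lo_{K_\alpha}),f(\hi_{K_\alpha})\big)
  \ \text{ for }\alpha\in\{0,1\},\qquad
  (l_2,r_2)=\big(f(y_1),f(y_{123})\big).
\]
Let $W$ and $W'$ consist of the values of $f$ on $36$ copies of the narrow and the
wide padding, respectively, in both cases together with the values on the filler
successors of class $K$. Each padding has $13$ elements, so $|W|=|W'|$. Since
$p^\alpha(\md)=\frac12$, we have $f(\md_{K_\alpha})\le(l_\alpha+r_\alpha)/2$.
Hence, \eqref{eq:mid} and Lemma~\ref{lem:cube} imply \eqref{eq:slack}.

In the notation of Lemma~\ref{lem:pad}, we have $g(\lo_K)=\ms{k}(Z_0)$ and
$g(\hi_K)=\ms{k}(Z_1)$; in particular, $g(\lo_K)\le g(\hi_K)$. For each other state
$q$, the values on the successors of $q_K$ form a multiset $Z$ as in that lemma,
where $\theta_{\alpha,j}=p^\alpha(q^{\alpha,j})$ for $\alpha\in\{0,1\}$, and where
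$\theta_{2,1},\theta_{2,2}\in\{0,1\}$ have average $p_\varepsilon(q)$. Thus, $g$
satisfies the inequality in (T2) for
\[
  p(q)=\sum_{\alpha\in\{0,1\}}\lambda_\alpha\,
       \frac{p^\alpha(q^{\alpha,1})+p^\alpha(q^{\alpha,2})}{2}
       +\lambda_2\,p_\varepsilon(q).
\]
For $q\in\{\lo,\hi\}$, the inequality is trivial because $p(\lo)=0$ and
$p(\hi)=1$. The $\lambda_i$ do not depend on $q$, so \eqref{eq:prob} shows that
$p\in C_{\ell+1}$.

For (T3), note that $\pos$ and $\ngt$ have no filler successors. Each
$p\in C_\ell$ satisfies $p(q_0)\le\frac12$ by our assumption on $\Aut$. For
$K=(0,0)$, condition (T2) therefore gives
$f((q_0)_K)\le\frac12(f(\lo_K)+f(\hi_K))\le f(\hi_K)$. This implies
$g(\pos)\le g(\ngt)$ for $k=1$ and for $k\ge2$, and the case $k=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The computability of $D_\Aut$ is clear. Neither $H$ nor $H^+$ has a loop, so
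$D_\Aut$ is undirected.

\emph{Second item.} We relate each term $u$ of $H$ in class $K$ to itself and to
all $K$-fillers. This is a graded simulation from the symmetric closure of $H$ to
$H^+$. Indeed, labels are preserved. For the pair $(u,u)$, we map the successors
of $u$ in $H$ to themselves; each predecessor lies in a class $K'$ with $K'\to K$,
and we map the predecessors to distinct fillers of their classes. For a pair
consisting of $u$ and a filler, $u$ has at most $|\tms(H)|-1$ neighbours, and the
filler has at least that many successors among the fillers of each class.
Furthermore, the identity is a graded simulation from $H^+$ to its symmetric
closure.

Assume that $\Aut$ accepts no word of length at most $L$, and consider a feature
of layer $L$ of a $\sigma$-GNN, with values $f$ on $D_\Aut$ and $f^+$ on $H^+$.
Lemmas~\ref{lem:sim} and~\ref{lem:tame} give
\[
  f(\pos)\le f^+(\pos)\le f^+(\ngt)\le f(\ngt),
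\]
so the GNN does not fit the sample.

\emph{First item.} Since $\sigma$ is convex, increasing, and not constant, it has a
positive derivative at some point $s_0$. Each hidden layer of our GNN has one
working feature, and twelve features that store the labels using two distinct
values of $\sigma$. The indicator of each label is an increasing affine function
of the feature storing it, so nonnegative multiples of it can be added to each
pre-activation.

Let $V_K$ be the set of all terms of class $K$ in both parts of $D_\Aut$, excluding
fillers. We call $h:V_K\to\R$ \emph{attainable in layer $\ell$} if it can be
approximated on $V_K$ arbitrarily well by pre-activations of layer $\ell$ of such
networks that use only max and sum. Attainability is preserved under increasing
affine maps.

Assume that $K\to K'$. Since $K'\to K$ fails, the neighbours of $u\in V_K$ that
carry the predicate of $K'$ are exactly its successors of class $K'$ in $H$. They
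lie in $V_{K'}$, and their number $m\ge1$ does not depend on $u$. We claim that,
if $h:V_{K'}\to\R$ is attainable in layer $\ell$ and $k\in\{1,\infty\}$, then
\[
  h'(u)=\ms{k}\,\mset{h(v)\mid v\in V_{K'}\text{ is a neighbour of }u}
\]
is attainable on $V_K$ in layer $\ell+1$. To see this, let pre-activation $g$
approximate $h$, let $\chi$ be the indicator of the predicate of $K'$, and let the
working feature of layer $\ell$ and the next pre-activation be
\[
  f=\sigma\circ\big(s_0+\eta g+\Lambda(\chi-1)\big),\qquad
  g'=\frac{\agg{k}f-\min(k,m)\,\sigma(s_0)}{\eta\,\sigma'(s_0)},
\]
where $\eta,\Lambda>0$. As $\Lambda\to\infty$, feature $f$ tends to $0$ where
$\chi=0$, and it equals $\sigma\circ(s_0+\eta g)\ge0$ elsewhere. Hence, for
$u\in V_K$, the value $g'(u)$ tends to $\ms{k}$ of the $m$ numbers
\[
  \frac{\sigma(s_0+\eta g(v))-\sigma(s_0)}{\eta\,\sigma'(s_0)},
\]
where $v$ ranges over the neighbours of $u$ in $V_{K'}$. These numbers tend to
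$g(v)$ as $\eta\to0$. Choosing first $g$, then $\eta$, and then $\Lambda$ proves
the claim.

Function $x_S\mapsto|S|$ is the sum of the indicators of $B_1,B_2,B_3$, so it is
attainable in layer $1$. By the claim for max, $y_S\mapsto\max(|S|,1)$ is
attainable in layer $2$. The sum of this function over the part of either padding
in class $\mathsf Y$ is $15$. Its sum over the neighbours of $q_K$ in class
$\mathsf Y$ is therefore $36\cdot15+2+4p_\varepsilon(q)$, and so
$q_K\mapsto p_\varepsilon(q)$ is attainable in layer $3$ for each state class $K$.

The sum of $p_w$ over the part of either padding in class $K_\alpha$ is $1$. Its
sum over the neighbours of $q_K$ in class $K_\alpha$ is therefore
$36+2p_{\alpha w}(q)$. By induction, $q_K\mapsto p_w(q)$ is attainable in layer
$|w|+3$ for each word $w$ and each state class $K$. One more summation shows that
the function with value $2p_w(q_0)$ at $\pos$ and value $1$ at $\ngt$ is attainable
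in layer $|w|+4$. If $\Aut$ accepts $w$, then a sufficiently good approximation is
larger at $\pos$ than at $\ngt$, which yields a fitting GNN.

Max was used only in layer $2$. For ReLU, we can instead let the working feature
of layer $1$ be $(\beta-3+2\chi)_+$, where $\beta$ is the sum of the indicators of
$B_1,B_2,B_3$ and $\chi$ is the indicator of the predicate of $\mathsf X$. Its sum
over the neighbours of $y_S$ is $(|S|-1)_+=\max(|S|,1)-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grammar}]
Fix a concept grammar. Given $D$, we can compute, for each nonterminal, the family
of all subsets of $\tms(D)$ defined by the concepts it generates: we start from
empty families and apply the productions until nothing changes. This terminates
since there are finitely many subsets, and a wildcard needs to range only over
$0,\dots,|\tms(D)|+1$. Hence, it is decidable whether some generated concept holds
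at $\pos$ but not at $\ngt$ in $D_\Aut$. If the grammar defined the same queries as
$\sigma$-GNNs, this would contradict Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for Section~\ref{sec:nonconvex}}\label{app:nonconvex}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
The condition is necessary by Lemma~\ref{lem:sim}. To compute $\preceq_D$ in
polynomial time, we start from all pairs that satisfy the condition on labels, and
we repeatedly delete a pair for which a required injection does not exist; the
latter is a bipartite matching problem. It remains to prove sufficiency.

Let $V=\tms(D)$. Let $\mathcal L$ be the least family of subsets of $V$ that
contains $\emptyset$, $V$, and the extension of each label, and that is closed
under union, intersection, and passing from $X$ to the set of terms with at least
$k$ $c$-successors in $X$, for each $c$ and each integer $k\ge1$. We write $u\le v$
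if each member of $\mathcal L$ containing $u$ also contains $v$. For
$S\subseteq V$, the set ${\uparrow}S=\{v\mid u\le v\text{ for some }u\in S\}$ is a
finite union of finite intersections of members of $\mathcal L$, so it belongs to
$\mathcal L$.

Let $u\le v$, and let $S$ be a nonempty set of $c$-successors of $u$. Then, $u$ has
at least $|S|$ $c$-successors in ${\uparrow}S$, and hence so does $v$. By Hall's
theorem, $\le$ is a graded simulation. The condition of the theorem thus implies
that ${\uparrow}P$ contains $P$ and is disjoint from $N$. Fix $s_0$ with
$\gamma=\sigma(s_0)>0$. It now suffices to approximate $\gamma\mathbf 1_X$ by
features for each $X\in\mathcal L$.

Since $\sigma$ is continuous and not convex, there are $l<r$ such that $\sigma$ is
strictly above its chord over $[l,r]$ on all of $(l,r)$: take any chord that
$\sigma$ exceeds somewhere, and pass to a connected component of the set where it
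does. Monotonicity forces $\sigma(l)<\sigma(r)$. The continuous function
\[
  \phi(s)=\frac{\sigma(l+(r-l)s)-\sigma(l)}{\sigma(r)-\sigma(l)}
\]
fixes $0$ and $1$ and satisfies $s<\phi(s)\le1$ on $(0,1)$, so its iterates
$\phi^j$ converge to $1$ on $(0,1]$. Function $\sigma$ is not concave either,
since a concave function on $\R$ that is bounded below is constant. In the same
way, we thus obtain a function $\psi$ of the same form that fixes $0$ and $1$ and
whose iterates converge to $0$ on $[0,1)$.

We call a finite list of functions on $V$ \emph{approximable} if it can be
approximated arbitrarily well by the features of one layer of a $\sigma$-GNN.
Limits of approximable lists are approximable. By continuity, so is each list
obtained from an approximable one by applying a layer. Moreover,
\begin{equation}\label{eq:copy}
  \gamma\mathbf 1_X=\lim_{\Lambda\to\infty}
  \sigma\circ\big(s_0+\Lambda(\mathbf 1_X-1)\big).
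\end{equation}
Hence, the list of all $\gamma\mathbf 1_X$ for the initial members $X$ of
$\mathcal L$ is approximable, and such functions can be carried through a layer
regardless of its aggregation function.

We add the remaining members of $\mathcal L$ one at a time. If $\gamma\mathbf 1_X$
and $\gamma\mathbf 1_Y$ are in the list, then
$h=\frac12(\mathbf 1_X+\mathbf 1_Y)$ and $h'=\frac1k\agg{c,k}\mathbf 1_X$ are
pre-activations over the list with values in $[0,1]$. Each further layer can apply
$\phi$ or $\psi$ to a pre-activation, since the increasing affine maps in their
definitions are absorbed into weights and biases. As $j\to\infty$, the functions
$\phi^j\circ h$, $\psi^j\circ h$, and $\psi^j\circ h'$ converge to the indicators of
$X\cup Y$, of $X\cap Y$, and of the set of terms with at least $k$ $c$-successors
in $X$, respectively. One more layer as in \eqref{eq:copy} thus extends the list
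by $\gamma$ times the new indicator. Since $\mathcal L$ is finite, this completes
the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:relu}}\label{app:relu}

We first note that expressions and ReLU-GNNs correspond to each other. Features
are nonnegative, so each feature is denoted by one expression on all datasets.
Conversely, each expression is a constant plus a nonnegative combination of
subexpressions of the forms $U_i$, $e_+$, and $\agg{c,k}(e_+)$. These are
nonnegative, so ReLU copies them unchanged from layer to layer. By computing one
new such subexpression per layer, a single GNN can therefore compute $e_+$ for each
of finitely many expressions $e$.

All cones below are convex and contain $0$. For a finite nonempty set $V$ and a
cone $C\subseteq\R^V$, let $C^{(0)}=C$, let $C^{(i+1)}$ be the cone generated by
$C^{(i)}$ and $\{f_+\mid f\in C^{(i)}\}$, and let $C^*=\bigcup_i C^{(i)}$.

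\begin{lemma}\label{lem:collapse}
$C^*=C^{(|V|-1)}$.
\end{lemma}

\begin{proof}
We show that, for each $f\in C^*$ and each nonempty $R\subseteq V$, some
$g\in C^{(|R|-1)}$ satisfies $g\le f$ on $V$ and $g=f$ on $R$. The lemma is the
case $R=V$. We use induction on the construction of $f$, for all $R$ at once. The
claim is trivial for $f\in C$, and it is preserved by nonnegative combinations.
Let $f=h_+$ and $R'=\{u\in R\mid h(u)>0\}$. If $R'=\emptyset$, we take $g=0$. If
$R'=R$, we take the function provided for $h$ and $R$. Otherwise, let
$g'\in C^{(|R'|-1)}$ be the function provided for $h$ and $R'$, and let $g=g'_+$.
Then, $g\in C^{(|R'|)}\subseteq C^{(|R|-1)}$ and $0\le g\le f$. Moreover, $g=f$ on
$R'$, and both functions vanish on $R\setminus R'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
We have $\mathcal K_{0,n}(D)=C^*$, where $C$ is generated by the constants $1$ and
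$-1$ and by the indicators of the labels. Likewise, $\mathcal K_{d+1,n}(D)=C^*$,
where $C$ is generated by all $f$ and all $\agg{c,k}(f_+)$ with
$f\in\mathcal K_{d,n}(D)$ and $k\le n$. By Lemma~\ref{lem:collapse}, we thus obtain
$\mathcal K_{d,n}(D)$ in a computable number of steps, each of which extends a cone
by its images under finitely many maps $f\mapsto f_+$ or
$f\mapsto\agg{c,k}(f_+)$.

Each way of arranging the values $f(u)$ and the number $0$ in nondecreasing order
defines a rational polyhedral cone of functions $f$. These finitely many cones
cover the whole space, and on each of them all the above maps are linear with
integer coefficients. To carry out one step, we intersect the current cone with
each of them, compute rational generators of the intersections, and add the images
of these generators.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
For an expression $e$ and $n\ge1$, let $e^{[n]}$ be obtained by replacing each $k$
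with $\min(k,n)$, and by replacing with $0$ each aggregation that is nested inside
$n$ others. Then, $e^{[n]}$ denotes a member of $\mathcal K_{n,n}(D)$. All
operations are monotonic and only nonnegative values are aggregated, so
$e^{[n]}\le e$ on each dataset. Equality holds on each acyclic dataset with at most
$n$ terms, since there each term has fewer than $n$ successors of each colour and
no path has $n$ edges.

\emph{First item.} Let $n=|\tms(D)|$. By the above, some ReLU-GNN fits the sample
if and only if some $f\in\mathcal K_{n,n}(D)$ satisfies $f(u)>f(v)$ for all
$u\in P$ and $v\in N$. By Lemma~\ref{lem:cone}, this is a computable system of
linear inequalities.

\emph{Second item.} Let $\Prog$ be a tree-like program whose rules have at most
$n\ge1$ variables each. An expression $e$ \emph{defines} a unary predicate $U$ if,
on each dataset, $e(u)\ge1$ holds exactly when $\Prog$ derives $U(u)$. Program
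$\Prog$ is equivalent to a ReLU-GNN if and only if each unary predicate is defined
by some expression, so we fix $U$. We can permit terms that occur in no fact:
giving such a term a fresh predecessor changes neither the values of expressions
nor the truth of tree-like formulas at it.

The \emph{$0$-type} of a term is its set of labels. Its \emph{$(j+1)$-type}
consists of its labels and, for each colour $c$ and each $j$-type, the number of
its $c$-successors of that type, capped at $n$. By induction on $j$, the $j$-type
determines the truth of each tree-like formula of depth at most $j$ with at most
$n$ variables. It also determines the value of each expression of rank at most $j$
in which each $k$ is at most $n$. In both cases, the reason is that at most $n$
successors are used at a time. There are finitely many $n$-types, and for each we
can recursively construct a finite tree whose root has that type. Let $D^*$ be the
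disjoint union of these trees, let $P$ be the set of roots at which $\Prog$ derives
$U$, and let $N$ be the set of the remaining roots.

We claim that some expression defines $U$ if and only if some
$f\in\mathcal K_{n,n}(D^*)$ satisfies $f\ge1$ on $P$ and $f<1$ on $N$. The latter is
decidable by Lemma~\ref{lem:cone}. If such $f$ exists, then an expression
witnessing $f\in\mathcal K_{n,n}(D^*)$ agrees with $\Prog$ on a representative of
each $n$-type, and so it defines $U$.

Conversely, assume that $e$ defines $U$. On $N$, we have $e^{[n]}\le e<1$. For
$u\in P$, take a match of a rule that derives $U(u)$. Its image is a subtree $T$ of
$D^*$ with root $u$ and at most $n$ terms, on which $\Prog$ still derives $U(u)$.
Hence, $e^{[n]}(u)=e(u)\ge1$ on $T$. Adding facts cannot decrease the value of an
expression, so $e^{[n]}(u)\ge1$ on $D^*$ as well. Thus, $e^{[n]}$ denotes the
required function $f$.
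\end{proof}

\end{document}
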